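\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Height of Spurious Valleys in Sparse Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse linear networks have no spurious valleys in a few special cases, such as scalar output, but some masks create them. We determine how bad these valleys can be. Suppose that a network has $m$ outputs, that every input has $q<m$ disjoint paths to the outputs, and that $k\le q$ neurons of the last hidden layer have lost an outgoing weight. First, we prove that on orthogonal features every valley with non-empty interior explains at least a fraction $(q-k)/(m-k)$ of what least squares explains, at any depth and for any such mask. If the final layer is dense, every valley is also at least as good as the best rank-one predictor. Second, we show that the fraction is optimal for all $m,q,k$, already for one hidden layer and targets that the network can fit exactly. We also bound the effect of correlated features from both sides, and show that the known guarantee for non-overlapping filters fails once a dense layer is added.
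\end{abstract}

\section{Introduction}
\paragraph{Motivation}
A dense linear network with squared loss has no spurious valleys: every connected component of every sublevel set reaches down to the optimal loss \cite{venturi}. Lin, Sun and Zhang \cite{lsz} asked how much of this survives pruning. For one-hidden-layer linear networks with a sparse first layer and a dense final layer (SD nets), they exclude spurious valleys in three cases: 1) each sparsity pattern has at least as many neurons as inputs, 2) the filters do not overlap and see orthogonal data, or 3) the output is scalar. They carry cases 1) and 3) over to deep networks. When both layers are sparse (SS nets), they construct a spurious valley, and they advise pruning the final layer with care.

These results say whether a spurious valley exists, but not what it costs. A valley just above the optimum is harmless, whereas one just below the loss of the zero predictor prevents all learning. To see how far the positive results extend, we ask for the largest height of a valley over all masks.

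\paragraph{Main contribution}
We measure a valley by its \emph{explained fraction} $\rho$. It is $1$ if the valley reaches the least-squares loss and $0$ if it only reaches the loss of the zero predictor. Let $m$ be the number of outputs, $q$ the number of disjoint paths that every input has to the outputs, and $k$ the number of last-hidden-layer neurons with a pruned outgoing weight. On orthogonal features, and for $k\le q<m$, the infimum of $\rho$ over valleys with non-empty interior is exactly
\[
\frac{q-k}{m-k}.
\]
Depth, width and input dimension play no role. Table~\ref{tab} lists the results.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Setting & Every valley & Some valley\\
\hline
Dense final layer & $q/m$ (Thm.~\ref{thm:main}) & $q/m$ (Thm.~\ref{thm:sd})\\
Sparse final layer & $\frac{q-k}{m-k}$ (Thm.~\ref{thm:main}) & $\frac{q-k}{m-k}$ (Thm.~\ref{thm:ss})\\
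Dense final layer, condition number $\kappa$, $q\mid m$ & $\frac{q}{\kappa m}$ (Thm.~\ref{thm:main}) & $\frac{q}{\kappa m-2q(\kappa-1)}$ (Thm.~\ref{thm:sd})\\
Non-overlapping filters, then a layer of width $p$ & $1/p$ (Thm.~\ref{thm:rank}) & $1/p$ (Thm.~\ref{thm:deep})\\
\hline
\end{tabular}
\caption{The fraction that every valley with non-empty interior explains, and the fraction that our examples approach. Features are orthogonal except in the third row. The last row is relative to the optimum of the network.}
\label{tab}
\end{table}

\begin{itemize}
\item We prove the guarantee for all masks and depths (Theorem~\ref{thm:main}). With a dense final layer and orthogonal features, every valley reaches the best rank-one loss (Theorem~\ref{thm:rank}). This is the form that the scalar-output theorem of \cite{lsz} takes for several outputs.
\item We construct SD nets and SS nets showing that the guarantee cannot be improved, even when zero loss is attainable (Theorems~\ref{thm:sd} and~\ref{thm:ss}). For $q=1$, removing a single weight of the final layer lowers it from $1/m$ to $0$.
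\item We show that case 2) does not extend to deep networks, and we find the exact factor that is lost (Theorem~\ref{thm:deep}).
\end{itemize}

\subsection{Related Work}
\paragraph{Landscape of linear networks}
Dense linear networks have neither spurious minima \cite{baldi,kawaguchi} nor spurious valleys \cite{venturi}. For low-rank factorization without masks, sharp conditions that exclude spurious minima are known under restricted isometry; see \cite{mcrae} for a recent account. Bounding the value of a local optimum by averaging over moves is an old idea. Grover \cite{grover} used it for combinatorial local search, and Mei et al.\ \cite{mei} used random tangent directions for low-rank semidefinite programs. Our proof is of this kind. Its new part is a family of moves that is available under any mask and that remains valid when the weights diverge.

\paragraph{Sparse networks}
Evci et al.\ \cite{evci} observed loss barriers in sparse training. Besides \cite{lsz}, the closest work is by Le, Riccietti and Gribonval \cite{le1,le2}. They prove that two-factor matrix approximation with fixed supports is NP-hard, give a family of supports without spurious valleys, and show that the supports of the LU decomposition lead to spurious valleys and diverging weights. Like theirs, our one-hidden-layer examples use a matrix that the network can approach but not represent, and our example for $k=q=1$ is a rescaling of their LU obstruction. As we recall, an early preprint version of \cite{lsz} also contains a spurious minimum with only the first layer sparse. Thus our contribution is the height of the valleys, not their existence. We know of no earlier non-trivial bound on this height for general masks.

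\subsection{Organization}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:gen} states the general guarantee. Sections~\ref{sec:sd} and~\ref{sec:ss} treat dense and sparse final layers, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\paragraph{Notation}
Vectors are bold, $\bm a_j$ is the $j$-th column of $A$, $\bm e_i$ is a standard basis vector, and $[n]=\{1,\dots,n\}$. We write $\ip{A}{B}=\tr(AB^\top)$ and $\|A\|_\Sigma^2=\tr(A\Sigma A^\top)$. A \emph{projector} is an orthogonal projector.

\paragraph{Problem setup}
The data are $X\in\R^{d_x\times n}$ and $Y\in\R^{m\times n}$. A sparse linear network has parameters $\bt=(U,V_l,\dots,V_1,W)$, $l\ge0$, in which a fixed set of entries is pruned, that is, held at zero. Its loss is
\[
L(\bt)=F(A(\bt)),\qquad A(\bt)=UV_l\cdots V_1W,\qquad F(A)=\tfrac12\|AX-Y\|_F^2 .
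\]
As in \cite{lsz}, all networks are \emph{effective}: every neuron lies on a path from an input to an output.

We assume that $\Sigma=XX^\top$ is invertible and that the least-squares solution $B=YX^\top\Sigma^{-1}$ is non-zero. Then $F(A)=F(B)+\frac12\|A-B\|_\Sigma^2$. Let $\kappa$ be the condition number of $\Sigma$. Rescaling a row of $X$ can be undone in the matching column of $W$, so $\kappa$ may be computed after any such rescaling. In particular, we take $\kappa=1$ when the features are \emph{orthogonal}, meaning that $\Sigma$ is diagonal.

\begin{defn}[Valley and explained fraction]
A valley $\T$ at level $\alpha$ is a connected component of $\{\bt:L(\bt)\le\alpha\}$. It is spurious if $\inf_\T L>\inf L$. We put
\[
\rho(\bt)=\frac{F(0)-L(\bt)}{F(0)-F(B)}=1-\frac{\|A(\bt)-B\|_\Sigma^2}{\|B\|_\Sigma^2},
\qquad \rho(\T)=\sup_{\bt\in\T}\rho(\bt).
\]
\end{defn}

Since $L$ is a non-constant polynomial, a valley at level $\alpha$ has non-empty interior exactly when it contains a point with $L<\alpha$. These are the valleys that a Gaussian initialization hits with positive probability. Gradient flow never leaves them.

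\begin{defn}[Connectivity and clipped neurons]
The connectivity of a network is the largest $q$ such that from every input there are $q$ directed paths to the outputs that share no vertex but this input. A neuron of the last hidden layer is clipped if at least one of its outgoing weights is pruned.
\end{defn}

We always have $1\le q\le m$. In an SD net, $q$ is the smallest number of hidden neurons that see one input, capped at $m$. All our examples use the following criterion.

\begin{lemma}\label{lem:trap}
Let $A^\circ\in\R^{m\times d_x}$, $c,\delta_0>0$ and $\D=\{\bt:\|A(\bt)-A^\circ\|_F\le\delta_0\}$. Let $\D^-\subseteq\D$ be open and closed relative to $\D$. Suppose that $A^\circ$ lies in the closure of $A(\D^-)$, and that
\begin{equation}\label{eq:growth}
L(\bt)\ge F(A^\circ)+c\|A(\bt)-A^\circ\|_F^2\qquad\text{for all }\bt\in\D^- .
\end{equation}
Then there is a valley with non-empty interior on which $L\ge F(A^\circ)$.
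\end{lemma}
\begin{proof}
Put $\alpha=F(A^\circ)+c\delta_0^2/2$. The set $\D^-\cap\{L\le\alpha\}$ is closed. By \eqref{eq:growth} its points are interior to $\D$, hence to $\D^-$, so it is also open in $\{L\le\alpha\}$. It contains a point with $L<\alpha$, and therefore the whole valley of that point.
\end{proof}

\section{General Sparse Linear Networks}\label{sec:gen}
We start with the guarantee, which allows every layer to be sparse.

\begin{thm}\label{thm:main}
Consider a linear network of any depth with $m$ outputs, connectivity $q$ and $k$ clipped neurons. If $k\le q<m$, then every valley $\T$ with non-empty interior satisfies
\[
\rho(\T)\ \ge\ \frac{q-k}{\kappa m-k}.
\]
If $q=m$, then every such valley has $\rho(\T)=1$.
\end{thm}

The proof is in Appendix~\ref{app:main}. It uses two moves. We may apply to $U$ any linear map of the output space that fixes the columns of the clipped neurons. Through the first layer, we may also move each column of $A(\bt)$ separately within a subspace of dimension $q$. At the bottom of a valley no combination of these moves helps. We sum the resulting second-order inequalities over a basis of linear maps, and the unknown subspaces drop out, leaving only their dimensions. The moves are described by $A(\bt)$ and finitely many projectors. These range over a compact set, so the bottom need not be attained.

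\section{Sparse-dense Linear Networks}\label{sec:sd}
When the final layer is dense, we can also handle valleys with empty interior, and we can compare with a concrete predictor.

\begin{thm}\label{thm:rank}
In a linear network of any depth with a dense final layer, \textbf{every} valley $\T$ has $\rho(\T)\ge1/(\kappa m)$. If the features are orthogonal, then
\[
\inf_\T L\ \le\ \min_{\operatorname{rank}M\le1}\ \tfrac12\|MX-Y\|_F^2 .
\]
\end{thm}

For $m=1$ the last inequality says that there are no spurious valleys, as in \cite[Theorem~2]{lsz}. For larger $m$ one might expect much more when the network can fit the data. The next theorem shows that this does not help.

\begin{thm}\label{thm:sd}
Let $1\le q<m$ and $\varepsilon>0$. In each case below there is a one-hidden-layer SD linear network with $m$ outputs and connectivity $q$, together with data, such that $\min L=0$ and some spurious valley $\T$ with non-empty interior obeys the stated bound.
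\begin{enumerate}
\item[1)] $X=I$ and $\rho(\T)\le q/m+\varepsilon$.
\item[2)] If $q$ divides $m$ and $\kappa\ge1$ is given, then $I\preceq\Sigma\preceq\kappa I$ and $\rho(\T)\le\dfrac{q}{\kappa m-2q(\kappa-1)}+\varepsilon$.
\end{enumerate}
\end{thm}

Both theorems are proved in Appendix~\ref{app:sd}. Part 1) matches Theorem~\ref{thm:main} exactly. Part 2) matches it up to a factor that tends to $1$ as $m/q\to\infty$, uniformly in $\kappa$.

The mechanism is visible with two hidden neurons. Take $X=I_3$, $\lambda$ slightly above $1$, a small $\tau>0$, and
\[
W=\begin{pmatrix}*&*&0\\0&*&*\end{pmatrix},\qquad
Y=\begin{pmatrix}\lambda&0&\lambda\\1&\tau&-1\end{pmatrix}.
\]
Write the columns of $U$ as multiples of $(1,\xi_1)^\top$ and $(1,\xi_2)^\top$. Zero loss needs $\xi_1=1$ and $\xi_2=-1$. If we start near $0$ in the wrong order $\xi_1<\xi_2$, the outer columns of $Y$ push the two directions together. They cannot cross, because the middle column is out of reach when they coincide. They cannot drift away together either, because $(1,0)^\top$ is the leading singular direction. So the two neurons act as one and explain about half of the target. In the proof, weak shared inputs tie $m$ neurons together in this way.

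\subsection{Extension}
With non-overlapping filters and orthogonal data, an SD net has no spurious valleys \cite[Theorem~1]{lsz}. This is the one case that \cite{lsz} does not extend to deep networks. In fact, no such extension holds.

\begin{thm}\label{thm:deep}
For every $p\ge2$ and $\varepsilon>0$ there is a linear network $UV_1W$ with non-overlapping filters in $W$, dense $V_1$ and $U$, and a second hidden layer of width $p$, with the following property. For $X=I$ and a suitable $Y$, we have $\sup_{\bt}\rho(\bt)\ge1-\varepsilon$, while some valley with non-empty interior has $\rho(\T)\le1/p+\varepsilon$.
\end{thm}

The proof is in Appendix~\ref{app:deep}. The factor $1/p$ is the worst possible. Indeed, a predictor of rank at most $p$ explains at most $p$ times as much as the best rank-one predictor, so Theorem~\ref{thm:rank} gives $\rho(\T)\ge\frac1p\sup_{\bt}\rho(\bt)$.

\section{Sparse-sparse Networks}\label{sec:ss}
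It remains to show that Theorem~\ref{thm:main} has the right dependence on the number of clipped neurons.

\begin{thm}\label{thm:ss}
Let $1\le k\le q<m$ and $\varepsilon>0$. There is a one-hidden-layer linear network with $m$ outputs, connectivity $q$ and $k$ clipped neurons, and a target $Y$, such that for $X=I$ we have $\min L=0$ and some spurious valley with non-empty interior has
\[
\rho(\T)\le\frac{q-k}{m-k}+\varepsilon .
\]
For $k=q=1$, only one weight of the final layer is pruned.
\end{thm}

\begin{proof}
First let $k=q=1$. Take two inputs and two hidden neurons, and prune only $U_{11}$ and $W_{12}$. For $\tau>0$ put $A_t=[\tau\bm e_1,\ t\bm e_1+\tau\bm e_2]$, $Y=A_1$ and $A^\circ=A_0$. Every $A_t$ with $t\ne0$ is represented with $U=[\bm e_2,\ t\bm e_1+\tau\bm e_2]$, so $\min L=0$.

Let $\delta_0=\tau/2$. On $\D$, the entries $A_{11}=U_{12}W_{21}$ and $A_{22}=U_{22}W_{22}$ of $A=A(\bt)$ are non-zero. Hence $A_{12}=U_{12}W_{22}\ne0$, and $\D^-=\D\cap\{A_{12}<0\}$ is open and closed in $\D$. It represents $A_t$ for small $t<0$, and on it
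\[
2L=1-2A_{12}+\|A-A^\circ\|_F^2\ \ge\ 2F(A^\circ)+\|A-A^\circ\|_F^2 .
\]
Lemma~\ref{lem:trap} gives a spurious valley with $\rho(\T)\le2\tau^2/(1+2\tau^2)$, which is at most $\varepsilon$ for small $\tau$.

Next we turn an example with parameters $(m,q,k)$ into one with parameters $(m+1,q+1,k+1)$. Add an output with target zero, connected to all old hidden neurons. Add a hidden neuron that sees every input and feeds only the new output. Deleting the new weights is a continuous map that does not increase the loss, and setting them to zero reproduces the old loss. In particular, the minimum is still zero.

Take a point of the old valley with loss below its level $\alpha$, and extend it by zeros. Its new valley at level $\alpha$ has non-empty interior and is mapped into the old valley. Since $F(0)$ and $F(B)$ are unchanged, the explained fraction has not increased.

If $k<q$, apply this step $k$ times to Theorem~\ref{thm:sd}, part 1), with $m-k$ outputs and connectivity $q-k$. If $k=q$, apply it $q-1$ times to the first example with $m-q+1$ outputs.
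\end{proof}

\begin{remark}
Theorem~\ref{thm:ss} and part 1) of Theorem~\ref{thm:sd} also hold for the loss $\frac12\|U\sigma(WX)-Y\|_F^2$ if $\sigma$ is continuous, vanishes at $0$ and takes both signs. This covers Tanh, ELU and LeakyReLU. Indeed, for $X=I$ the continuous map $(U,W)\mapsto(U,\sigma(W))$ respects the masks and turns this loss into the linear one. Every linear parameter is joined to the image of this map by the path $(U/s,sW)$, $s\downarrow0$, on which the loss is constant. Hence zero loss is attained, and some non-linear valley with non-empty interior is mapped into $\T$.
\end{remark}

\subsection{Implications for pruning}
Our results make the advice of \cite{lsz} quantitative. A dense final layer does not prevent spurious valleys, but it limits their height. With ten outputs, connectivity five and orthogonal features, the guaranteed fraction is $1/2$. It falls to $1/6$ with four clipped neurons and to $0$ with five. The guarantee counts clipped neurons and not removed weights, so it favors confining the pruning of the final layer to a few neurons. In the other layers, only connectivity matters. These are worst-case statements about the landscape. They do not describe typical data, and they do not say that gradient descent reaches the bottom of its valley.

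\section{Conclusion}\label{sec:con}
On orthogonal features, the worst-case explained fraction of a valley with non-empty interior is $(q-k)/(m-k)$. One hidden layer and an exactly representable target suffice to approach this value. Two questions remain open. For $\kappa>1$ we have not found the exact constant. For valleys with empty interior we have a bound only when the final layer is dense, and that bound does not improve with $q$.

\appendix
\section{Missing Proofs for Section~\ref{sec:gen}}\label{app:main}
The \emph{output vector} $\bm u_v\in\R^m$ of a hidden neuron $v$ is its column in the product of all later weight matrices. Let $\mathcal V_j(\bt)$ be the span of the output vectors of the neurons adjacent to input $j$. By changing column $j$ of $W$, we can move column $j$ of $A(\bt)$ anywhere in $\mathcal V_j(\bt)$ without affecting the other columns. After multiplying $X$ and $Y$ by a constant, we may assume $I\preceq\Sigma\preceq\kappa I$.

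\begin{lemma}\label{lem:bottom}
Let $\T$ be a valley at level $\alpha$ and $\ell=\inf_\T L$. Let $\bt_t\in\T$ be a sequence with $L(\bt_t)\to\ell$, taken constant if $\ell=\alpha$. Let $\Pi_{j,t}$ be projectors onto subspaces of $\mathcal V_j(\bt_t)$, and let $N_t$ be projectors that annihilate the output vectors of the clipped neurons at $\bt_t$. Along a subsequence, $A(\bt_t)\to A$, $\Pi_{j,t}\to\Pi_j$ and $N_t\to N$. With $G=(A-B)\Sigma$ and $H=A\Sigma$, the limits satisfy $F(A)=\ell$,
\begin{equation}\label{eq:first}
\ip GA=0,\qquad GA^\top N=0,\qquad \Pi_j\bm g_j=\bm0\quad\text{for all }j,
\end{equation}
and, for every $T\in\R^{m\times m}$,
\begin{equation}\label{eq:second}
\sum_j\big\|\Pi_j(TN\bm h_j+NT^\top\bm g_j)\big\|^2\le\kappa\|TNA\|_\Sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
The matrices $A(\bt_t)$ are bounded because $\Sigma\succ0$, so the subsequence exists. For $D\in\R^{m\times d_x}$, let $\Pi_t[D]$ be the matrix with columns $\Pi_{j,t}\bm d_j$. For $\zeta\in\R$ define
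\[
\Phi_t(\zeta,T,D)=F\big((1+\zeta)(I+TN_t)(A(\bt_t)+\Pi_t[D])\big).
\]
Define $\Phi$ in the same way from the limits. Then $\Phi_t\to\Phi$ uniformly on bounded sets, and $\Phi(0)=\ell$.

The function $\Phi_t$ is the loss along a continuous family of admissible parameters through $\bt_t$. To obtain it, first add to the unpruned entries in column $j$ of $W$ a linear function of $\bm d_j$ that changes column $j$ of the product by $\Pi_{j,t}\bm d_j$. Then replace $U$ by $(1+\zeta)(I+TN_t)U$. This only rescales the clipped columns of $U$, and the other columns are unconstrained.

We claim that $\nabla\Phi(0)=0$ and $\nabla^2\Phi(0)\succeq0$. If $\ell<\alpha$, there is a ball around $0$ on which $\Phi_t<\alpha$ for all large $t$. The corresponding parameters form a connected set containing $\bt_t$, so they lie in $\T$. Thus $\Phi_t\ge\ell$ on the ball, and $0$ is a local minimum of $\Phi$. If $\ell=\alpha$, then $\bt_t$ is constant, so the limit projectors are admissible at that point and $\Phi$ itself is the loss along such a family. If the claim failed, $\Phi$ would strictly decrease along a short segment from $0$. This would give points of $\T$ with loss below $\ell$, which is impossible.

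The derivatives in $\zeta$, $T$ and $D$ give \eqref{eq:first}. For $D$ with $\bm d_j\in\operatorname{range}\Pi_j$, the Hessian in the direction $(0,T,D)$ gives
\[
0\le\|TNA+D\|_\Sigma^2+2\ip G{TND}
\le\|TNA\|_\Sigma^2+2\sum_j\ip{TN\bm h_j+NT^\top\bm g_j}{\bm d_j}+\kappa\sum_j\|\bm d_j\|^2 .
\]
Choosing $\bm d_j=-\kappa^{-1}\Pi_j(TN\bm h_j+NT^\top\bm g_j)$ yields \eqref{eq:second}.
\end{proof}

\begin{lemma}\label{lem:average}
In Lemma~\ref{lem:bottom}, suppose that every $\Pi_j$ has rank $q$ and that $N$ has rank $m-k$, where $k\le q$ and $k<m$. Then $\rho(\T)\ge(q-k)/(\kappa m-k)$.
\end{lemma}

\begin{proof}
Sum \eqref{eq:second} over $T=\bm e_a\bm e_b^\top$ with $a,b\in[m]$. The right side sums to $\kappa m\|NA\|_\Sigma^2$. The $j$-th term on the left sums to
\[
\sum_{a,b}\big\|(N\bm h_j)_b\,\Pi_j\bm e_a+(\bm g_j)_a\,\Pi_jN\bm e_b\big\|^2
=q\|N\bm h_j\|^2+\tr(\Pi_jN)\|\bm g_j\|^2+2\bm g_j^\top\Pi_jN\bm h_j .
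\]
The last term vanishes by \eqref{eq:first}, and $\tr(\Pi_jN)=q-\tr(\Pi_j(I-N))\ge q-k$. Hence
\[
q\|NH\|_F^2+(q-k)\|G\|_F^2\le\kappa m\|NA\|_\Sigma^2 .
\]
Since $\Sigma^2\succeq\Sigma$, we have $\|NH\|_F\ge\|NA\|_\Sigma$ and $\|G\|_F\ge\|A-B\|_\Sigma$. Therefore
\[
(q-k)\|A-B\|_\Sigma^2\le(\kappa m-q)\|NA\|_\Sigma^2\le(\kappa m-q)\|A\|_\Sigma^2 .
\]
Finally, $\ip GA=0$ means that $\|B\|_\Sigma^2=\|A\|_\Sigma^2+\|A-B\|_\Sigma^2$. So $\rho(\T)=\|A\|_\Sigma^2/\|B\|_\Sigma^2$, and the last display reads $(q-k)(1-\rho(\T))\le(\kappa m-q)\rho(\T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an input $j$. Put weight $1$ on $q$ disjoint paths from $j$ and weight $0$ elsewhere. Then $q$ neighbors of $j$ have distinct standard basis vectors as their output vectors. So a $q\times q$ minor of these vectors is a non-zero polynomial in $\bt$. It follows that the parameters with $\dim\mathcal V_j(\bt)\ge q$ for all $j$ are dense.

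Since $\T$ has non-empty interior, $\ell<\alpha$. Points of $\T$ with $L<\alpha$ are interior, so we can choose the sequence $\bt_t$ in this dense set, and all $\Pi_{j,t}$ of rank $q$. If $k\le q<m$, choose $N_t$ of rank $m-k$. Ranks of projectors are preserved in the limit, so Lemma~\ref{lem:average} applies. If $q=m$, choose $N_t=0$. Then $\Pi_j=I$, and \eqref{eq:first} gives $A=B$.
\end{proof}

\section{Missing Proofs for Section~\ref{sec:sd}}\label{app:sd}
\subsection{Proof of Theorem~\ref{thm:rank}}
The first step adapts the argument for scalar output in \cite[Theorem~2]{lsz}.

\begin{lemma}\label{lem:revive}
Every $\bt$ is joined, by a path on which $A(\bt)$ is constant, to a parameter at which all output vectors are non-zero.
\end{lemma}
\begin{proof}
Give the output neurons the vectors $\bm e_1,\dots,\bm e_m$, and treat the hidden layers from last to first. Suppose $\bm u_v=\bm0$ in the current layer. Shrink the incoming weights of $v$ to zero, which does not change $A(\bt)$. Now $v$ computes zero, so its outgoing weights can be changed freely. Move them to a single $1$ on an unpruned edge. Then $\bm u_v$ equals an output vector of the next layer and is non-zero. No other output vector in this or a later layer has changed.
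\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
By Lemma~\ref{lem:revive}, the sequence in Lemma~\ref{lem:bottom} can be chosen with all $\mathcal V_j(\bt_t)\ne\{\bm0\}$. Let $\Pi_{j,t}$ project onto a line in $\mathcal V_j(\bt_t)$ that contains column $j$ of $A(\bt_t)$, and let $N_t=I$. Lemma~\ref{lem:average} gives $\rho(\T)\ge1/(\kappa m)$.

For orthogonal features we rescale so that $\Sigma=I$. Then $H=A$ and $G=A-B$. In the limit, $\Pi_j=\bm n_j\bm n_j^\top$ for a unit vector $\bm n_j$, and $\bm a_j$ is a multiple of $\bm n_j$. Fix a unit vector $\bm v$. For $T=\bm v\bm e_b^\top$ we get
\[
\ip{\bm n_j}{T\bm a_j+T^\top\bm g_j}=(\bm n_j)_b\,\ip{\bm v}{\bm a_j+\bm g_j}.
\]
Summing \eqref{eq:second} over $b$ gives $\|(A+G)^\top\bm v\|^2\le\|A\|_F^2$. Since $GA^\top=0$,
\[
(A+G)(A+G)^\top=(A-G)(A-G)^\top=BB^\top .
\]
Thus the spectral norm obeys $\|B\|_2\le\|A\|_F$, and
$\|A-B\|_F^2=\|B\|_F^2-\|A\|_F^2\le\|B\|_F^2-\|B\|_2^2$.
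By the Eckart--Young theorem, the right side is the squared error of the best rank-one approximation of $B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sd}}
We prove both parts together. In part 1), put $r=1$ and $\nu=1$. In part 2), put $r=m/q\ge2$ and $\nu=1+(\kappa-1)\frac{r-2}{r-1}$. Fix $\tau>0$ and $\lambda>\nu^{-1/2}$. The network consists of $r$ modules, which have disjoint inputs and disjoint hidden neurons. Every hidden neuron feeds all $m$ outputs. Below, the constants $c_i>0$ and those in $O(\cdot)$ depend on the construction but not on $\bt$.

\paragraph{The modules}
For module $s\in[r]$, let $\E_s$ be the span of $\bm e_{(s-1)q+1},\dots,\bm e_{sq}$ and let $P_s$ be its projector. We drop the index $s$ inside a module. Choose unit vectors $\bm e\in\E$ and $\bm f\in\E^\perp$, and put $\Q=\E\cap\bm e^\perp$.

Choose an orthogonal $m\times m$ matrix $\Omega$ such that $\Omega^\top\bm e=\bm1_m/\sqrt m$ and $\Omega^\top\bm f$ has distinct entries. This is possible because $\bm1_m^\perp$ contains a unit vector with distinct entries. Its columns $\bm\omega_j$ satisfy $\ip{\bm\omega_j}{\bm e}=1/\sqrt m$, and the vectors $\bm z_j=(I-P)\bm\omega_j$ are distinct. Put $\beta=\lambda/\sqrt m$.

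The module has $q-1$ \emph{common} neurons, which see all its inputs. It also has $m$ \emph{main} neurons and two \emph{anchor} neurons. The following table lists its inputs and defines two matrices $B$ and $A^\circ$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
Input & Other neighbors & Column of $B$ & Column of $A^\circ$\\
\hline
main input $j\in[m]$ & main neuron $j$ & $\lambda P\bm\omega_j+\bm z_j$ & $\lambda P\bm\omega_j$\\
link $(i,j)$, $1\le i<j\le m$ & main neurons $i,j$ & $\tau(\bm z_i-\bm z_j)$ & as in $B$\\
first $q$ anchor inputs & anchor neuron 1 & $\tau\cdot$(a basis of $\Q\oplus\R\bm e$) & as in $B$\\
second $q$ anchor inputs & anchor neuron 2 & $\tau\cdot$(a basis of $\Q\oplus\R\bm f$) & as in $B$\\
\hline
\end{tabular}
\end{center}
Both bases are orthonormal. The smallest input degree is $q$, so the connectivity is $q$.

For $t\ne0$, give the common neurons a basis of $\Q$ as output vectors, the anchor neurons $\bm e$ and $\bm f$, and main neuron $j$ the vector $\beta\bm e+t\bm z_j$. Each column of $A^\circ+t(B-A^\circ)$ then lies in the span of the output vectors of its neighbors. So there is a parameter $\bt^{(t)}$ with these output vectors and
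\begin{equation}\label{eq:line}
A(\bt^{(t)})=A^\circ+t(B-A^\circ).
\end{equation}

\paragraph{The data}
For $M\in\R^{m\times d_x}$, let $M_s$ be the $m\times m$ block of main columns of module $s$, and put $\widehat M_s=M_s\Omega_s^\top$. Thus $\widehat A^\circ_s=\lambda P_s$ and $\widehat B_s=\lambda P_s+(I-P_s)$. In part 1), let $\Sigma=I$. In part 2), let $\mathcal I_a=\{s:\bm e_a\notin\E_s\}$, which has $r-1$ elements, and define $\Sigma$ by
\begin{equation}\label{eq:sigma}
\|M\|_\Sigma^2=\|M\|_F^2+(\kappa-1)\sum_{a\in[m]}\sum_{s\in\mathcal I_a}\Big\|\widehat M_s\bm e_a-\frac1{r-1}\sum_{s'\in\mathcal I_a}\widehat M_{s'}\bm e_a\Big\|^2 .
\end{equation}
The double sum makes an orthogonal change of input coordinates and then centers disjoint groups of them. So $\Sigma=I+(\kappa-1)R$ for a projector $R$, and $I\preceq\Sigma\preceq\kappa I$. The double sum vanishes at $A^\circ$ and at $B$. Hence $A^\circ\Sigma=A^\circ$ and $B\Sigma=B$ in both parts.

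Let $X=\Sigma^{1/2}$ and $Y=BX$. Then $L(\bt^{(1)})=0$. The gradient $G^\circ=\nabla F(A^\circ)=A^\circ-B$ has main columns $-\bm z_j$, and its other columns are zero.

\paragraph{Step 1: growth when the main blocks have rank at most $q$}
We claim that if $\widetilde A$ is near $A^\circ$ and all its main blocks have rank at most $q$, then
\begin{equation}\label{eq:tied}
F(\widetilde A)-F(A^\circ)\ge c_1\eta^2,\qquad\text{where }\eta=\|\widetilde A-A^\circ\|_F .
\end{equation}
In the decomposition $\E_s\oplus\E_s^\perp$, the rank condition gives
\[
\widetilde A_s\Omega_s^\top=\begin{pmatrix}\lambda I+S_s&K_s\\Z_s&Z_s(\lambda I+S_s)^{-1}K_s\end{pmatrix},\qquad S_s,K_s,Z_s=O(\eta).
\]
Therefore $\ip{G^\circ}{\widetilde A-A^\circ}=-\lambda^{-1}\sum_s\tr(Z_sK_s)+O(\eta^3)$.

Now evaluate \eqref{eq:sigma} at $M=\widetilde A-A^\circ$. For $s\in\mathcal I_a$, the vector $\widehat M_s\bm e_a$ equals $K_s\bm e_a\in\E_s$ up to $O(\eta^2)$. The spaces $\E_s$ are mutually orthogonal, so the double sum is $\frac{r-2}{r-1}\sum_s\|K_s\|_F^2+O(\eta^3)$. Let $M'$ consist of the link and anchor columns of $M$. In both parts we obtain
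\[
2F(\widetilde A)-2F(A^\circ)=\|M'\|_F^2+\sum_s\Big(\|S_s\|_F^2+\|Z_s\|_F^2+\nu\|K_s\|_F^2-\frac2\lambda\tr(Z_sK_s)\Big)+O(\eta^3).
\]
This quadratic form is positive definite because $\lambda^2\nu>1$. The squared norm of its variables is $\eta^2-O(\eta^4)$, which proves \eqref{eq:tied}.

\paragraph{Step 2: the main neurons cannot cross}
Let $\bt$ satisfy $\delta:=\|A(\bt)-A^\circ\|_F\le\delta_0$, where $\delta_0$ is small, and write $A=A(\bt)$. Work in one module, and let $\Q'$ be the span of the output vectors of its common neurons.

The $q$ columns of $A$ in the first anchor group are linearly independent, and they lie in the span of $q$ output vectors. So the two spans coincide. In particular, the common output vectors are a basis of $\Q'$, and $\Q'$ lies in the span of these columns. The same holds for the second group. Hence every unit vector of $\Q'$ is within $O(\delta)$ of both $\Q\oplus\R\bm e$ and $\Q\oplus\R\bm f$, and so within $O(\delta)$ of $\Q$. As $\dim\Q'=\dim\Q$, we get $\R^m=\Q'\oplus\Q^\perp$.

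Let $\pi$ be the oblique projection onto $\Q^\perp=\R\bm e\oplus\E^\perp$ along $\Q'$. It depends continuously on $\bt$ and differs by $O(\delta)$ from the projector onto $\Q^\perp$. For the main columns of $A$ we may therefore write
\[
\pi\bm a_j=\beta_j(\bm e+\bm\xi_j),\qquad \beta_j=\beta+O(\delta),\qquad \bm\xi_j\in\E^\perp,\quad\bm\xi_j=O(\delta),
\]
with $\bm\xi_j$ continuous in $\bt$. Let $\bm u_j$ be the output vector of main neuron $j$. Since $\bm a_j\in\Q'+\R\bm u_j$ and $\pi\bm a_j\neq\bm0$, the vector $\pi\bm u_j$ is a multiple of $\bm e+\bm\xi_j$.

The link column $\bm a_{ij}$ lies in $\Q'+\R\bm u_i+\R\bm u_j$. So there are reals $\gamma,\gamma'$ with
\[
\gamma(\bm e+\bm\xi_i)+\gamma'(\bm\xi_i-\bm\xi_j)=\pi\bm a_{ij}=\tau(\bm z_i-\bm z_j)+O(\delta).
\]
The component along $\bm e$ shows that $\gamma=O(\delta)$. Thus $\gamma'(\bm\xi_i-\bm\xi_j)=\tau(\bm z_i-\bm z_j)+O(\delta)$. Since $\bm z_i\ne\bm z_j$, for small $\delta_0$ we conclude that
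\begin{equation}\label{eq:cone}
|\ip{\bm\xi_i-\bm\xi_j}{\bm z_i-\bm z_j}|\ge c_2\|\bm\xi_i-\bm\xi_j\|>0 .
\end{equation}
Let $\D^-$ be the subset of $\D$ on which these inner products are negative for all pairs in all modules. By \eqref{eq:cone}, it is open and closed in $\D$. At $\bt^{(t)}$ we have $\bm\xi_j=t\bm z_j/\beta$, so $\bt^{(t)}\in\D^-$ for small $t<0$. By \eqref{eq:line}, $A^\circ$ lies in the closure of $A(\D^-)$.

\paragraph{Step 3: merging the main neurons lowers the loss}
Let $\bt\in\D^-$. In each module, let $\bar{\bm\xi}$ be the mean of the $\bm\xi_j$, and replace each main column $\bm a_j$ by
\[
\widetilde{\bm a}_j=\bm a_j-\beta_j(\bm\xi_j-\bar{\bm\xi})\ \in\ \Q'+\R(\bm e+\bar{\bm\xi}).
\]
The resulting matrix $\widetilde A$ need not be representable, but its main blocks have rank at most $q$. Let $\chi$ be the sum of $\|\bm\xi_i-\bm\xi_j\|$ over all pairs and modules. Then $\|A-\widetilde A\|_F=O(\chi)$ and $\chi=O(\delta)$. Between $A$ and $\widetilde A$, the gradient of $F$ is $G^\circ+O(\delta)$. Hence
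\begin{align*}
F(A)-F(\widetilde A)
&=-\beta\sum_{\text{modules}}\sum_j\ip{\bm z_j}{\bm\xi_j-\bar{\bm\xi}}+O(\delta\chi)\\
&=-\frac\beta m\sum_{\text{modules}}\sum_{i<j}\ip{\bm z_i-\bm z_j}{\bm\xi_i-\bm\xi_j}+O(\delta\chi)
\ \ge\ \Big(\frac{\beta c_2}m-O(\delta)\Big)\chi .
\end{align*}
For small $\delta_0$ this is at least $c_3\|A-\widetilde A\|_F$. Adding \eqref{eq:tied}, we find
\[
F(A)-F(A^\circ)\ge c_3\|A-\widetilde A\|_F+c_1\|\widetilde A-A^\circ\|_F^2\ge c_4\|A-A^\circ\|_F^2 .
\]

\paragraph{Step 4: the height}
By Lemma~\ref{lem:trap}, there is a valley $\T$ with non-empty interior on which $L\ge F(A^\circ)=r(m-q)/2>0$. It is spurious because $\min L=0$. Moreover, $\|B\|_\Sigma^2=\|B\|_F^2=r(\lambda^2q+m-q)+C\tau^2$, where $C$ does not depend on $\lambda$ or $\tau$. Thus
\[
\rho(\T)\le\frac{r\lambda^2q+C\tau^2}{r(\lambda^2q+m-q)+C\tau^2}\ \longrightarrow\ \frac q{q+\nu(m-q)}
\qquad\text{as }\tau\downarrow0,\ \lambda\downarrow\nu^{-1/2}.
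\]
The last denominator equals $m$ in part 1) and $\kappa m-2q(\kappa-1)$ in part 2). \qed

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}
Let $m=2p-1$, and name the standard basis $\bm e_0,\dots,\bm e_{p-1},\bm f_1,\dots,\bm f_{p-1}$. The first hidden layer has $2p-1$ neurons, each with its own block of inputs. The corresponding blocks of $Y=B$ are
\[
[\bm e_0],\qquad[\tau\bm e_i]\quad(i\in[p-1]),\qquad[\tau\bm e_0,\ \bm f_i]\quad(i\in[p-1]).
\]
The network represents exactly the matrices of rank at most $p$ whose blocks have rank at most one. Replacing $\tau$ by $0$ in $B$ gives such a matrix, so $\sup\rho\ge p/(p+2(p-1)\tau^2)$. Replacing every $\bm f_i$ by $\bm0$ in $B$ gives another one, which we call $A^\circ$.

Fix $\tau>0$. Let $A$ be representable, with $\delta=\|A-A^\circ\|_F$ small. Denote its first column by $\bm a_0$ and its two-column blocks by $[\bm a_i',\bm a_i'']$. Then
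\[
2F(A)-2F(A^\circ)=\delta^2-2\sum_i\ip{\bm f_i}{\bm a_i''}.
\]
Put $x_i=\ip{\bm f_i}{\bm a_0}$ and $y_i=\ip{\bm e_0}{\bm a_i''}$. The $p$ one-column blocks of $A$ are independent, so they span its column space. This space is therefore the graph of a linear map $Z=O(\delta)$ from $\operatorname{span}\{\bm e_i\}$ to $\operatorname{span}\{\bm f_i\}$. It follows that
\[
x_i=\ip{\bm f_i}{Z\bm e_0}+O(\delta^2),\qquad \ip{\bm f_i}{\bm a_i'}=\tau x_i+O(\delta^2).
\]
Each two-column block has rank one, so $\bm a_i''=y_i\bm a_i'/\ip{\bm e_0}{\bm a_i'}$. Hence $\ip{\bm f_i}{\bm a_i''}=x_iy_i+O(\delta^3)$.

The numbers $x_i$, $y_i$ and $\ip{\bm f_i}{\bm a_i'}$ occupy distinct entries of $A-A^\circ$. Thus
\[
\delta^2\ge\sum_i\big((1+\tau^2)x_i^2+y_i^2\big)-O(\delta^3)\ge2\sqrt{1+\tau^2}\sum_ix_iy_i-O(\delta^3),
\]
and so $2F(A)-2F(A^\circ)\ge\big(1-(1+\tau^2)^{-1/2}\big)\delta^2-O(\delta^3)$. Lemma~\ref{lem:trap} with $\D^-=\D$ gives a valley with non-empty interior and
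\[
\rho(\T)\le\frac{1+2(p-1)\tau^2}{p+2(p-1)\tau^2}.
\]
Taking $\tau$ small completes the proof. \qed

\end{document}
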